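\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{\textbf{Directional unimodality of the power of normal-theory tests against a convex cone, with an application to the likelihood ratio order}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power of a test against an order restriction depends on the direction of the alternative as well as on its noncentrality. We consider the likelihood ratio test for a normal mean against a closed convex cone, with covariance matrix known or known up to a factor. For every cone containing no line, we prove that the power at fixed noncentrality is strictly quasi-concave along the great circle arcs of the cone. Hence there is exactly one most favourable direction, and every least favourable direction is an extreme ray. This locates the best and the worst limiting local power of the phi-divergence tests for the likelihood ratio order in an $I\times J$ table of fixed size. For $J\geq4$ ordered means with equal weights, Bartholomew's conjecture that equal spacing maximizes the power is shown to fail at every level and every positive noncentrality. With known variance it becomes true in the limit of large noncentrality. His conjecture that a jump at one end minimizes the power is proved for $J\leq7$, and for every $J$ when the variance is known and the noncentrality is large enough.
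\end{abstract}

\section{Introduction}

Suppose that we wish to repeat the gastric ulcer trial of Doll and Pygott (1952), summarized in Table \ref{data}, and have to decide how many patients to recruit. Mart\'{\i}n, Mata and Pardo (2014) analyzed these data with two families of phi-divergence test-statistics. They showed that all members of both families have the same asymptotic chi-bar squared null distribution. This fixes the critical value. To fix the sample size we also need to know how small the power can be for an effect of given size.

\begin{table}[htbp]\centering
\begin{tabular}{lcccc}\hline
Response & 1 (larger) & 2 & 3 & 4 (healed)\\\hline
Treatment 1 & 11 & 8 & 8 & 5\\
Treatment 2 & 6 & 4 & 10 & 12\\\hline
\end{tabular}
\caption{Patients classified by degree of healing.\label{data}}
\end{table}

Consider in general $I\geq2$ ordered treatments and $J\geq2$ ordered responses. Let $\pi_{ij}$ be the probability of response $j$ under treatment $i$, and let
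\[
\vartheta_{ij}=\frac{\pi_{ij}\pi_{i+1,j+1}}{\pi_{i+1,j}\pi_{i,j+1}},\qquad i<I,\quad j<J,
\]
be the local odds ratios. Homogeneity is tested against the likelihood ratio order,
\begin{equation}
H_0:\ \text{all }\vartheta_{ij}=1\qquad\text{versus}\qquad H_1:\ \text{all }\vartheta_{ij}\geq1\text{ and some }\vartheta_{ij}>1. \label{hyp}
\end{equation}
The limiting local power of the unrestricted chi-square test is a function of one noncentrality parameter. For an order restricted test it also depends on how the effect is shared among the $\vartheta_{ij}$. Mart\'{\i}n et al.\ (2014) simulated the power in $2\times3$ tables along one curve of alternatives. The curve starts with two nearly equal local odds ratios and ends with one of them equal to one. We ask which patterns are easiest to detect, which are hardest, and how the power behaves between them.

Inference for (\ref{hyp}) with two samples goes back to Dykstra et al.\ (1995), and Dardanoni and Forcina (1998) placed it in a hierarchy of orderings. For $I=2$ the limiting problem is that of testing equality of $J$ normal means against a nondecreasing trend. Bartholomew (1961) computed the power in that problem for small $J$. For equal weights and fixed noncentrality he conjectured that
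\begin{itemize}
\item[(B1)] the power is greatest when the means are equally spaced;
\item[(B2)] the power is least when all means but the first, or all but the last, are equal.
\end{itemize}
See Barlow et al.\ (1972), Robertson et al.\ (1988, Chapter 2), and the numerical study of Singh and Wright (1989). For general cones, monotonicity properties of the power, including unbiasedness, were obtained by Mukerjee et al.\ (1986) and, with unknown variance, by Hu and Wright (1994). Praestgaard (2012) proved that with known covariance the restricted test is more powerful on the cone than the unrestricted one. Wei et al.\ (2019) found its worst-case separation radius up to constant factors, and Han et al.\ (2022) gave normal approximations to its power in high dimension. These results do not locate the extremes of the power in a fixed dimension.

Our main result describes the dependence on direction for every closed convex cone, with known or unknown variance. If the cone contains no line, the power at fixed noncentrality has a single peak and decreases strictly along every great circle arc that leaves the peak within the cone. Its minima lie on extreme rays. We also disprove (B1) for all $J\geq4$. We prove (B2) for $J\leq7$, and for all $J$ with known variance and large noncentrality. The remaining cases of (B2) are reduced to finitely many directions but are not settled.

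Section \ref{sec:model} identifies the cone associated with (\ref{hyp}). Section \ref{sec:stat} recalls the test-statistics and defines the normal-theory power. The general theorem and its consequences for tables are in Section \ref{sec:main}, and Section \ref{sec:bart} deals with (B1) and (B2). Section \ref{sec:ex} returns to the ulcer data. The longer proofs are collected in the Appendix.

\section{Loglinear modeling and the cone of alternatives\label{sec:model}}

The rows $(N_{i1},\dots,N_{iJ})$ are independent multinomial vectors of sizes $n_i=n\nu_i$, where the fractions $\nu_i>0$ are fixed and add up to one. Write $p_{ij}=\nu_i\pi_{ij}$. Fix a probability vector $\pi=(\pi_1,\dots,\pi_J)$ with positive components, and put $p^0_{ij}=\nu_i\pi_j$. On $I\times J$ matrices we use the inner product $\ip{a}{b}=\sum_{i,j}p^0_{ij}a_{ij}b_{ij}$. The spaces of column effects and of interactions,
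\begin{align*}
\mathcal{G}&=\Big\{\theta:\ \theta_{ij}=\theta_j,\ \textstyle\sum_j\pi_j\theta_j=0\Big\},\\
\mathcal{H}&=\Big\{a:\ \textstyle\sum_i\nu_ia_{ij}=0\text{ for all }j,\ \sum_j\pi_ja_{ij}=0\text{ for all }i\Big\},
\end{align*}
are orthogonal. The saturated loglinear model can be written as
\begin{equation}
p_{ij}(\theta+a)=\nu_i\frac{\pi_j\exp\{\theta_j+a_{ij}\}}{\sum_l\pi_l\exp\{\theta_l+a_{il}\}},\qquad\theta\in\mathcal G,\quad a\in\mathcal H. \label{model}
\end{equation}
Then $\log\vartheta_{ij}=(Ra)_{ij}=a_{ij}-a_{i+1,j}-a_{i,j+1}+a_{i+1,j+1}$, and $R$ is a bijection from $\mathcal H$ onto $\R^{(I-1)(J-1)}$. The null hypothesis is $a=0$, and the likelihood ratio order means that $a$ belongs to
\[
C_{LR}=\{a\in\mathcal H:\ Ra\geq0\}.
\]
Let $G_k=\nu_1+\dots+\nu_k$ and $F_l=\pi_1+\dots+\pi_l$. The unit vectors
\[
e_{kl}(i,j)=\frac{G_k-1\{i\leq k\}}{\sqrt{G_k(1-G_k)}}\cdot\frac{F_l-1\{j\leq l\}}{\sqrt{F_l(1-F_l)}},\qquad k<I,\quad l<J,
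\]
generate the extreme rays of $C_{LR}$, because $Re_{kl}$ is positive at $(k,l)$ and zero elsewhere. In the direction $e_{kl}$ only $\vartheta_{kl}$ differs from one.

\section{Phi-divergence test-statistics and normal-theory power\label{sec:stat}}

Let $\phi$ be convex on $(0,\infty)$ and twice continuously differentiable near $1$, with $\phi(1)=\phi'(1)=0<\phi''(1)$. Put $d_\phi(p,q)=\sum_{i,j}q_{ij}\phi(p_{ij}/q_{ij})$. Denote by $\overline p=N/n$ the relative frequencies, and by $\widehat p$ and $\widetilde p$ the maximum likelihood estimators under $a=0$ and $a\in C_{LR}$. The statistics of Mart\'{\i}n et al.\ (2014), written for $I$ rows, are
\[
T_\phi=\frac{2n}{\phi''(1)}\big(d_\phi(\overline p,\widehat p)-d_\phi(\overline p,\widetilde p)\big),\qquad
S_\phi=\frac{2n}{\phi''(1)}\,d_\phi(\widetilde p,\widehat p).
\]
They include the likelihood ratio, Pearson and Hellinger statistics. They may be defined arbitrarily on tables with an empty cell, since this event has vanishing probability in our limits.

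We study their limiting power in a more general setting. Let $C\neq\{0\}$ be a closed convex cone in a Euclidean space, identified with $\R^m$, and let $C^\circ=\{q:\ip{q}{g}\leq0\text{ for all }g\in C\}$ be its polar. Let $P(y)$ be the projection of $y$ onto $C$, and put
\[
Q(y)=y-P(y),\qquad V(y)=\|P(y)\|^2,\qquad U(y)=\|Q(y)\|^2.
\]
We use the following standard facts. By Moreau's theorem, $y=P(y)+Q(y)$ is the unique decomposition of $y$ into orthogonal elements of $C$ and $C^\circ$. The maps $P$ and $Q$ are $1$-Lipschitz. The functions
\begin{equation}
V(y)=\max_{g\in C}\{2\ip{g}{y}-\|g\|^2\},\qquad U(y)=\min_{g\in C}\|y-g\|^2 \label{var}
\end{equation}
are convex, with gradients $2P$ and $2Q$. Both extrema in (\ref{var}) are attained only at $g=P(y)$.

Throughout, $t\geq0$ and $\kappa\geq0$ are constants, not both zero. We define
\begin{equation}
\beta(\mu)=\Pr\big(V(Y)>t+\kappa U(Y)\big),\qquad Y\sim\mathcal N(\mu,I_m). \label{beta}
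\end{equation}
For $\kappa=0$ this is the power of the chi-bar squared test of $\mu=0$ against $\mu\in C$.

For $t=0$ it is the power of the $\overline E^2$ test, which rejects for large $V/(V+U)$. This is the likelihood ratio test with unknown variance. Indeed, suppose that a normal vector with covariance $\sigma^2I$ is used to test that its mean lies in a linear space $L$ against $L+C$, where $C\subset L^\perp$. Then $Y$ is its projection onto $L^\perp$, divided by $\sigma$. We do not require $C$ to span $\R^m$, so residual degrees of freedom are included in $U$. Any other known nonsingular covariance structure reduces to this one by a linear transformation.

For $\Delta>0$ let $C_\Delta=\{\mu\in C:\|\mu\|=\Delta\}$. A maximizer of $\beta$ on $C_\Delta$ is called \emph{most favourable}, and a minimizer \emph{least favourable}. Both exist, since $\beta$ is smooth. The cone is \emph{pointed} if it contains no line.

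\section{Main results\label{sec:main}}

\begin{theorem}\label{th:main}
Let $C$ be any closed convex cone, and let $\mu_0,\mu_1\in C_\Delta$ be linearly independent. If $\mu$ is an interior point of the shorter great circle arc joining them, then
\[
\beta(\mu)>\min\{\beta(\mu_0),\beta(\mu_1)\},
\]
unless $\mu_0$ and $\mu_1$ both belong to $C\cap(-C)$. In that case $\beta$ is constant on the arc.
\end{theorem}

The proof is in Appendix \ref{ap:main}. Notice that for $\kappa=0$ the acceptance region is convex, so $\beta$ is quasi-\emph{convex} along straight lines. The theorem shows that the opposite property holds once the noncentrality is fixed.

\begin{corollary}\label{cor}
Let $C$ be pointed and $\Delta>0$.
\begin{itemize}
\item[(a)] There is exactly one most favourable point $\mu^*$. The power increases strictly along the arc from any other point of $C_\Delta$ to $\mu^*$. In particular, there is no other local maximum on $C_\Delta$.
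\item[(b)] Every linear isometry that maps $C$ onto itself fixes $\mu^*$.
\item[(c)] If $D\subset C$ is a nonzero closed convex cone, every minimizer of $\beta$ on $D_\Delta$ lies on an extreme ray of $D$. In particular, every least favourable point lies on an extreme ray of $C$.
\end{itemize}
\end{corollary}

\begin{proof}
Distinct points of $C_\Delta$ are linearly independent, and the exceptional case of Theorem \ref{th:main} cannot occur. Two maximizers would therefore give a larger value between them. If $\mu$ lies strictly between $\mu_0$ and $\mu^*$, then $\beta(\mu)>\min\{\beta(\mu_0),\beta(\mu^*)\}=\beta(\mu_0)$. This proves (a). Part (b) follows because such an isometry preserves $\beta$. A point of $D_\Delta$ outside the extreme rays is a sum of two linearly independent elements of $D$. It is thus interior to an arc in $D_\Delta$, and cannot be a minimizer.
\end{proof}

Part (c) allows the test to be built for a weaker order than the one the alternatives satisfy, as in the hierarchy of Dardanoni and Forcina (1998). When the isometries of $C$ are transitive on its extreme rays, all these rays are least favourable. Both extremes are then explicit in the following examples, for all $t$, $\kappa$ and $\Delta$.
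\begin{itemize}
\item[(i)] \emph{Treatments against a control} (simple tree order), with treatment groups of equal size. The power is least exactly when one treatment alone exceeds the control. It is greatest exactly when all exceed it by the same amount.
\item[(ii)] \emph{Positive semidefinite matrices}, with the trace inner product. The least favourable matrices are those of rank one, and the most favourable is a multiple of the identity.
\item[(iii)] \emph{The cone $C_{LR}$ of a $2\times3$ or $3\times3$ table}, with any margins. The Gram matrix of the $e_{kl}$ is a Kronecker product of correlation matrices of order at most two. Exchanging the two values of either index is therefore an isometry. All the $\Delta e_{kl}$ are least favourable, and $\mu^*$ is proportional to $\sum_{k,l}e_{kl}$.
\end{itemize}

We now return to multinomial sampling. Let $\mathcal P_n(\Delta)$ be the set of positive tables $p$ with margins $\nu$ and $\pi$ such that all $\vartheta_{ij}\geq1$ and
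\[
n\sum_{i,j}\frac{(p_{ij}-p^0_{ij})^2}{p^0_{ij}}=\Delta^2.
\]
For such a table, $x(p)=\sqrt n\,(p-p^0)/p^0$, with division taken cell by cell, is an element of $\mathcal H$ of norm $\Delta$.

Fix $0<\alpha<1/2$. Let $t_\alpha>0$ be the upper $\alpha$-point of $V(Y)$ for $C=C_{LR}\subset\mathcal H$ and $\mu=0$. Let $\beta_n(p)$ be the exact power of the test that rejects when $T_\phi$, or $S_\phi$, exceeds this point, computed with $\pi$ replaced by the pooled sample proportions.

\begin{theorem}\label{th:table}
Fix $I$, $J$, $\nu$, $\pi$, $\phi$, $\alpha$ and $\Delta>0$. Let $\beta$ be given by (\ref{beta}) with $C=C_{LR}$, $t=t_\alpha$ and $\kappa=0$. Then
\[
\lim_{n\to\infty}\inf_{p\in\mathcal P_n(\Delta)}\beta_n(p)=\min_{k,l}\beta(\Delta e_{kl}),\qquad
\lim_{n\to\infty}\sup_{p\in\mathcal P_n(\Delta)}\beta_n(p)=\beta(\mu^*).
\]
If $p_n\in\mathcal P_n(\Delta)$ and $\beta_n(p_n)$ tends to the first limit, every limit point of $x(p_n)$ is one of the $\Delta e_{kl}$. If it tends to the second, then $x(p_n)\to\mu^*$.
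\end{theorem}

The proof is in Appendix \ref{ap:table}. The guaranteed limiting power is thus the minimum of $(I-1)(J-1)$ numbers, each belonging to a table with a single local odds ratio above one. By (iii), the curve simulated by Mart\'{\i}n et al.\ (2014) leaves the null hypothesis in the most favourable direction.

\section{Two treatments and Bartholomew's conjectures\label{sec:bart}}

For $I=2$, an element of $\mathcal H$ has rows $-\sqrt{\nu_2/\nu_1}\,g$ and $\sqrt{\nu_1/\nu_2}\,g$. This identifies $C_{LR}$ isometrically with the simple order cone
\begin{equation}
C=\Big\{g\in\R^J:\ g_1\leq\dots\leq g_J,\ \sum_j\pi_jg_j=0\Big\},\qquad\ip{g}{h}=\sum_j\pi_jg_jh_j. \label{simple}
\end{equation}
The spacings $d_j(g)=g_{j+1}-g_j$ are proportional to the log local odds ratios. Equal spacing therefore means a common local odds ratio. The generator $e_j=e_{1j}$ has a single jump, between categories $j$ and $j+1$. A direct calculation gives
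\begin{equation}
\ip{e_i}{e_j}=\exp\{-|\xi_i-\xi_j|/2\},\qquad\xi_j=\log\frac{F_j}{1-F_j}. \label{gram}
\end{equation}
In this section the cone (\ref{simple}) may be embedded in a larger Euclidean space, so that the $\overline E^2$ test is covered.

\begin{theorem}\label{th:max}
Let $J\geq4$, $\pi_1=\dots=\pi_J$ and $\Delta>0$.
\begin{itemize}
\item[(a)] For all $t$ and $\kappa$, the most favourable point satisfies $d_j(\mu^*)=d_{J-j}(\mu^*)$ for every $j$, and
\[
d_1(\mu^*)>d_2(\mu^*).
\]
Hence it is never equally spaced, and (B1) is false.
\item[(b)] For $\kappa=0$ and fixed $t>0$, the direction $\mu^*/\Delta$ tends to the equally spaced unit vector of $C$ as $\Delta\to\infty$.
\end{itemize}
\end{theorem}

By Corollary \ref{cor}, the least favourable points are among the $\Delta e_j$. The next result compares them.

\begin{theorem}\label{th:min}
Let $J\geq3$ and $\Delta>0$. Parts (a) and (b) hold for all $t$ and $\kappa$.
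\begin{itemize}
\item[(a)] For arbitrary $\pi$, if $2\leq j\leq J-1$ and $\xi_j-\xi_2\leq\xi_2-\xi_1$, then $\beta(\Delta e_j)\geq\beta(\Delta e_1)$. The inequality is strict if $j\leq J-2$, or if $j\geq3$ and $\xi_j-\xi_2<\xi_2-\xi_1$. The same holds with the order of the categories reversed.
\item[(b)] If $J\leq5$ and $\pi$ is arbitrary, every least favourable point is $\Delta e_1$ or $\Delta e_{J-1}$. If $J\leq7$ and the weights are equal, the least favourable points are exactly these two, so (B2) holds.
\item[(c)] If the weights are equal, $\kappa=0$ and $t>0$ is fixed, then
\[
\lim_{\Delta\to\infty}\frac{1-\beta(\Delta e_j)}{\Phi(\sqrt t-\Delta)}=\frac1{j(J-j)},
\]
where $\Phi$ is the standard normal distribution function. Hence (B2) holds for all $\Delta$ above a bound depending on $J$ and $t$.
\end{itemize}
\end{theorem}

These theorems are proved in Appendices \ref{ap:max} and \ref{ap:min}.

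\section{Numerical example\label{sec:ex}}

To plan the new ulcer trial, take $\nu_1=\nu_2=1/2$ and the pooled proportions of Table \ref{data}, $\pi=(17,12,18,17)/64$. Then
\[
\xi_2-\xi_1=\log\frac{29\cdot47}{35\cdot17}\approx0.829,\qquad
\xi_3-\xi_2=\log\frac{47\cdot35}{17\cdot29}\approx1.205.
\]
Theorem \ref{th:min}(a), applied once in each orientation, gives
\[
\beta(\Delta e_2)>\beta(\Delta e_1)>\beta(\Delta e_3)
\]
for every $\alpha<1/2$ and $\Delta>0$. The unique least favourable direction is therefore $e_3$. In this direction Treatment 2 raises the probability of complete healing and leaves the relative proportions of the other three responses unchanged.

Suppose that the effect to be detected has size $\sum_{i,j}(p_{ij}-p^0_{ij})^2/p^0_{ij}=\varepsilon^2$, and that power $b\in(\alpha,1)$ is required. By (\ref{grad}) below, $\beta(\Delta e_3)$ is strictly increasing in $\Delta$, and it runs from $\alpha$ to $1$. Let $\Delta_b$ solve $\beta(\Delta e_3)=b$. Theorem \ref{th:table} shows that, for small $\varepsilon$, about $\Delta_b^2/\varepsilon^2$ patients are needed, whichever $\phi$ is used. No search over directions is required.

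\section{Concluding remark}

The shape of the power function described here comes from convexity alone. It needs neither the chi-bar squared weights nor any special structure of the order restriction, and it is exact in the normal model for both the $\overline\chi^2$ and the $\overline E^2$ tests.

Two limitations should be kept in mind. For contingency tables the conclusions are local limits with fixed margins, so they do not rank the choices of $\phi$ in small samples. Also, for $J\geq8$ we have not proved (B2) outside the range of Theorem \ref{th:min}(c). What remains of that conjecture is exactly the list of inequalities $\beta(\Delta e_j)\geq\beta(\Delta e_1)$ for $4\leq j\leq J/2$.

\appendix
\section{Appendix}

We write
\[
f=V-\kappa U-t,\qquad A=\{f\leq0\},\qquad\lambda=\frac{1+\kappa}2,\qquad\rho_\mu(y)=e^{\ip{\mu}{y}-\lambda U(y)}.
\]
Thus $A$ is the acceptance region. Since $\|y\|^2=V+U$,
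\begin{equation}
e^{-\|y\|^2/2}=e^{-t/2-\lambda U(y)}\,e^{-f(y)/2}. \label{fact}
\end{equation}
Hence $\rho_\mu(y)\leq e^{t/2+\ip{\mu}{y}-\|y\|^2/2}$ on $A$. All integrals over $A$ below therefore converge and can be differentiated in $\mu$ under the integral sign.

The set $\{f=0\}$ has Lebesgue measure zero. Indeed, suppose that $f$ and $\nabla f=2(P-\kappa Q)$ both vanish at $y$. Orthogonality gives $P=\kappa Q=0$, so $t=0$. Then $\kappa>0$, and $y=0$. Away from the origin, $\{f=0\}$ is thus a $C^1$ hypersurface.

We use the theorem of Pr\'ekopa (1973): if a nonnegative function $h(x,z)$ on a product of Euclidean spaces is log-concave, then so is $x\mapsto\int h(x,z)\,dz$.

\subsection{Proposition\label{ap:grad}}

For every $\mu\in\R^m$,
\begin{equation}
\nabla\beta(\mu)=(2\pi)^{-m/2}e^{-(\|\mu\|^2+t)/2}\int_A\big(\mu-2\lambda Q(y)\big)\rho_\mu(y)\,dy. \label{grad}
\end{equation}

\begin{proof}
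Let $h(y)=\min\{e^{-\|y\|^2/2},e^{-t/2-\lambda U(y)}\}$. By (\ref{fact}), the minimum is the second term on $A$ and the first term on $A^c$. The function $h(y)e^{\ip{\mu}{y}}$ is locally Lipschitz, and both it and its gradient are integrable. The gradient therefore integrates to zero:
\[
e^{-t/2}\int_A(\mu-2\lambda Q)\rho_\mu\,dy+\int_{A^c}(\mu-y)e^{\ip{\mu}{y}-\|y\|^2/2}dy=0.
\]
Differentiating (\ref{beta}) shows that the last integral equals $-(2\pi)^{m/2}e^{\|\mu\|^2/2}\nabla\beta(\mu)$.
\end{proof}

\subsection{Lemma\label{ap:key}}

Let $\mu,v\in\R^m$ be orthogonal. If $\int_A\ip{Q}{v}\rho_\mu\,dy=0$, then
\[
\int_A\ip{P}{v}\ip{Q}{v}\rho_\mu\,dy\geq0.
\]

This is the main step. We translate $V$ relative to $U$, move the critical value at the same time, and expand a log-concave marginal to second order. Second order expansion of such inequalities is a familiar device in convexity; see Bobkov and Ledoux (2000).

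\medskip
\begin{proof}
We may assume that $\|v\|=1$. For real $\tau$ and $\eta$, define
\[
W(\tau,\eta)=\int_{\R^m}\int_{U(y)}^\infty\big(\tau+\kappa s-V(y+\eta v)\big)_+\,e^{\ip{\mu}{y}-\lambda s}\,ds\,dy.
\]
As a function of $(\tau,\eta,y,s)$, the integrand is a product of three log-concave factors: the positive part of a concave function, the indicator of the convex set $\{s\geq U(y)\}$, and the exponential of a linear function. By Pr\'ekopa's theorem, $W$ is log-concave.

If $\tau,\eta,\eta'$ range over a bounded set, the Lipschitz property of $P$ and $Q$ gives a constant $M$ such that
\begin{equation}
V(y+\eta v)\leq\tau+\kappa s\ \text{ and }\ U(y+\eta'v)\leq s\quad\Longrightarrow\quad\|y\|^2\leq M(1+s). \label{dom}
\end{equation}
In particular, $W$ is finite.

For $r=0,1$ put
\[
L_r(\eta)=\int_{\R^m}\ip{P(y)}{v}^r\,e^{\ip{\mu}{y}}\int_{U(y-\eta v)}^\infty1\{V(y)\leq t+\kappa s\}\,e^{-\lambda s}\,ds\,dy,
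\]
where the first factor is $1$ if $r=0$. Both $W(t,0)$ and $L_0(0)$ are positive, as their integrands are positive near $(y,s)=(0,1)$. We need three facts.

First,
\begin{equation}
\frac{\partial}{\partial\eta}W(t,\eta)=-2L_1(\eta). \label{f1}
\end{equation}
The set $\{(y,s):V(y+\eta v)=t+\kappa s\}$ is null. This is clear for $\kappa>0$, and for $\kappa=0$ it holds because $\{f=0\}$ is null. By (\ref{dom}) we may differentiate under the integral. We then replace $y$ by $y-\eta v$, which leaves $\ip{\mu}{y}$ unchanged because $v\perp\mu$.

Second, the inequality $(x+\delta)_+\geq x_++\delta\,1\{x\geq0\}$ and the same substitution give
\begin{equation}
W(t+\delta,\eta)\geq W(t,\eta)+\delta L_0(\eta)\qquad\text{for all real }\delta. \label{f2}
\end{equation}

Third,
\begin{equation}
L_r'(0)=2\int_A\ip{P}{v}^r\ip{Q}{v}\rho_\mu\,dy. \label{f3}
\end{equation}
Indeed, if $f(y)\neq0$, the inner integral in $L_r$ has derivative $2\ip{Q(y)}{v}1_A(y)e^{-\lambda U(y)}$ at $\eta=0$. By (\ref{dom}), its difference quotients for $|\eta|\leq1$ are bounded in absolute value by $(2\|y\|+2)e^{\lambda-\lambda\|y\|^2/M}$. Dominated convergence gives (\ref{f3}).

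The hypothesis says that $L_0'(0)=0$, and we must show that $L_1'(0)\geq0$. Set
\[
k=\frac{2L_1(0)}{L_0(0)},\qquad H(\eta)=W(t,\eta)+k\eta L_0(\eta).
\]
By (\ref{f1}), the choice of $k$ and $L_0'(0)=0$,
\begin{equation}
H(\eta)=W(t,0)-L_1'(0)\eta^2+o(\eta^2). \label{exp}
\end{equation}
The function $\ell(\eta)=\log W(t+k\eta,\eta)$ is concave. By (\ref{f2}), $\ell\geq\log H$ near $0$, with equality at $0$. So $\ell$ is finite near $0$ and has a supergradient $c$ there, which gives
\[
\log H(\eta)\leq\ell(\eta)\leq\log H(0)+c\eta.
\]
Since $H'(0)=0$, this forces $c=0$. Thus $H$ has a local maximum at $0$, and (\ref{exp}) yields $L_1'(0)\geq0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}\label{ap:main}}

Parametrize the arc by its angle $\omega$, so that $\|\mu(\omega)\|=\Delta$, $\mu'\perp\mu$ and $\mu''=-\mu$. Let $b(\omega)=\beta(\mu(\omega))$ and $c_\Delta=2\lambda(2\pi)^{-m/2}e^{-(\Delta^2+t)/2}$. By (\ref{grad}),
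\begin{equation}
b'=-c_\Delta\int_A\ip{Q}{\mu'}\rho_\mu\,dy. \label{b1}
\end{equation}
Differentiating again and using $y=P+Q$, we obtain
\begin{equation}
b''=-c_\Delta\int_A\Big(-\ip{Q}{\mu}+\ip{Q}{\mu'}^2+\ip{P}{\mu'}\ip{Q}{\mu'}\Big)\rho_\mu\,dy. \label{b2}
\end{equation}

If both end points lie in the linear space $C\cap(-C)$, so does $\mu'$. Then $\ip{Q}{\mu'}=0$, and $b$ is constant.

Otherwise, no interior point $\mu=a_0\mu_0+a_1\mu_1$, with $a_0,a_1>0$, lies in $-C$. If it did, $-a_0\mu_0=a_1\mu_1-\mu$ and $-a_1\mu_1=a_0\mu_0-\mu$ would both belong to $C$. Consider an interior point at which $b'=0$, and the three terms of (\ref{b2}) there.

The first term is nonnegative because $\mu\in C$ and $Q\in C^\circ$. Since $-\mu\notin C$, there is $q\in C^\circ$ with $\ip{q}{\mu}<0$. We have $Q(q)=q$ and $f(q)<0$. The first term is therefore positive on an open subset of $A$, and its integral is positive. The second term is a square. The integral of the third is nonnegative by (\ref{b1}) and Lemma \ref{ap:key} with $v=\mu'$.

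Hence $b''<0$ at every interior critical point. The minimum of $b$ over the closed arc can then be attained only at an end point, which is the assertion.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{th:table}\label{ap:table}}

Here $C=C_{LR}$. Let $p_n\in\mathcal P_n(\Delta)$, and suppose that $x(p_n)\to\mu$ along a subsequence. Since
\begin{equation}
\sqrt n\,\log\vartheta_{ij}=(Rx(p_n))_{ij}+O(n^{-1/2}), \label{lin}
\end{equation}
we have $\mu\in C_\Delta$. We first show that $\beta_n(p_n)\to\beta(\mu)$ along this subsequence.

By the central limit theorem, $Z_n=\sqrt n(\overline p-p^0)/p^0$ converges in law to a normal vector on $\mathcal G\oplus\mathcal H$ with mean $\mu$ and identity covariance. In model (\ref{model}), the log-likelihood ratio of the parameter $h/\sqrt n$ to the parameter $0$ is the concave function
\[
\ip{h}{Z_n}-n\sum_i\nu_i\log\sum_j\pi_je^{h_{ij}/\sqrt n}=\ip{h}{Z_n}-\tfrac12\|h\|^2+o(1).
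\]
The remainder is nonrandom and uniform for bounded $h\in\mathcal G\oplus\mathcal H$.

On a closed convex cone, the quadratic on the right is maximized at the projection of $Z_n$. It is smaller by at least $\epsilon^2/2$ at points of the cone at distance $\epsilon$ from that projection. By concavity, the likelihood is maximized within $\epsilon$ of the projection with probability tending to one. This is the usual argument for concave criteria (Hjort and Pollard, 1993).

Apply it to $\mathcal G$ and to $\mathcal G+C$, and let $Y_n$ be the component of $Z_n$ in $\mathcal H$. Up to terms $o_p(1)$,
\[
\sqrt n\,\frac{\overline p-\widehat p}{p^0}=Y_n,\qquad
\sqrt n\,\frac{\widetilde p-\widehat p}{p^0}=P(Y_n),\qquad
\sqrt n\,\frac{\overline p-\widetilde p}{p^0}=Q(Y_n).
\]
Expanding $\phi$ at $1$ shows that $T_\phi$ and $S_\phi$ both equal $V(Y_n)+o_p(1)$. The null distribution of $V(Y)$ depends continuously on $\pi$, and its distribution function is strictly increasing on $(0,\infty)$. The estimated critical value therefore tends to $t_\alpha$ in probability. As $\{V=t_\alpha\}$ is null, $\beta_n(p_n)\to\beta(\mu)$.

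Conversely, if $\mu\in C_\Delta$ is interior to $C$, then $p^0(1+\mu/\sqrt n)\in\mathcal P_n(\Delta)$ for large $n$, by the expansion in (\ref{lin}). Such points are dense in $C_\Delta$. By compactness, the infimum and supremum of $\beta_n$ converge to the minimum and maximum of $\beta$ on $C_\Delta$. Along a sequence attaining either limit, the limit points of $x(p_n)$ are minimizers or maximizers, respectively. Corollary \ref{cor} completes the proof.\ \rule{0.5em}{0.5em}

\subsection{Lemma\label{ap:refl}}

Let $C$ be pointed, let $w\neq0$, and let $\sigma$ be the reflection in $w^\perp$. Suppose that $C\cap w^\perp\neq\{0\}$, and that $\sigma g\in C$ whenever $g\in C$ and $\ip{g}{w}\leq0$. Then
\[
\beta(\mu)\geq\beta(\sigma\mu)\qquad\text{if }\ip{\mu}{w}>0.
\]
If $\sigma C\neq C$, this inequality is strict, and $\ip{\nabla\beta(\mu)}{w}>0$ for every $\mu\in w^\perp$.

The argument is the two-point reflection method (Baernstein and Taylor, 1976). Brasco et al.\ (2011) used reflections in a similar way to locate a maximum inside a convex body.

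\medskip
\begin{proof}
Let $\ip{y}{w}\geq0$ and $g=P(\sigma y)$. If $\ip{g}{w}\geq0$, then $\ip{g}{y}\geq\ip{g}{\sigma y}$. Otherwise $\sigma g\in C$ and $\ip{\sigma g}{y}=\ip{g}{\sigma y}$. In both cases (\ref{var}) gives $V(y)\geq V(\sigma y)$. Since $f=(1+\kappa)V-\kappa\|y\|^2-t$, we get $f(y)\geq f(\sigma y)$.

Consequently $E=\{y:f(\sigma y)\leq0<f(y)\}$ lies in the half-space $\ip{y}{w}>0$. The rejection region is the disjoint union of $E$ and a $\sigma$-invariant set. With $\gamma$ the standard normal density on $\R^m$, it follows that
\begin{align*}
\beta(\mu)-\beta(\sigma\mu)&=\int_E\big(\gamma(y-\mu)-\gamma(y-\sigma\mu)\big)dy,\\
\ip{\nabla\beta(\mu)}{w}&=\int_E\ip{y}{w}\gamma(y-\mu)\,dy\qquad(\mu\in w^\perp).
\end{align*}
The first integrand is positive when $\ip{\mu}{w}>0$, and the second is always positive. It remains to show that $E$ has an interior point if $K=\sigma C$ differs from $C$.

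As $\sigma$ is an involution, $C\not\subset K$. Join a nonzero point of $C\cap w^\perp\subset K$ to a point of $C\setminus K$. The segment avoids the origin, because $C$ is pointed. It therefore contains points $g\in C\setminus K$ making an arbitrarily small angle $\psi>0$ with $K$. Moreau's decomposition for $K$ gives $g/\|g\|=u\cos\psi+q\sin\psi$, with orthonormal $u\in K$ and $q\in K^\circ$.

Let $x_0=\sqrt{t+\kappa}$. Choose $\psi$ so small that $x_0\cos\psi+\sin\psi>x_0$, and then $0<x<x_0$ with $x\cos\psi+\sin\psi>x_0$. For $y=xu+q$ we have $V(\sigma y)=x^2$ and $U(\sigma y)=1$, so $f(\sigma y)<0$. On the other hand,
\[
V(y)\geq\frac{\ip{y}{g}^2}{\|g\|^2}>x_0^2,\qquad U(y)=x^2+1-V(y)<1,
\]
so $f(y)>0$. Thus $y$ is interior to $E$.
\end{proof}

\subsection{Proof of Theorem \ref{th:max}\label{ap:max}}

(a) The isometry $(g_j)\mapsto(-g_{J+1-j})$ preserves $C$. The symmetry of the spacings follows from Corollary \ref{cor}(b).

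Take $w=(-1,2,-1,0,\dots,0)$, so that $\ip{g}{w}=(d_1-d_2)/J$. The reflection in $w^\perp$ acts on the spacings by
\[
(d_1,d_2,d_3,d_4,\dots)\longmapsto\Big(d_2,\ d_1,\ d_3+\frac{d_2-d_1}3,\ d_4,\dots\Big).
\]
It maps $C\cap\{d_1\leq d_2\}$ into $C$, and it maps $e_1$ outside $C$ because $J\geq4$. The strict form of Lemma \ref{ap:refl} applies. We show that no $\mu\in C_\Delta$ with $d_1\leq d_2$ is a maximizer.

If $d_1<d_2$, then $\sigma\mu\in C_\Delta$ and $\beta(\sigma\mu)>\beta(\mu)$.

If $d_1=d_2>0$, then $\mu+\epsilon w\in C$ for small $\epsilon>0$, and its norm is $\Delta+O(\epsilon^2)$. Since $\ip{\nabla\beta(\mu)}{w}>0$, rescaling it to norm $\Delta$ gives a point of larger power.

If $d_1=d_2=0$, choose $r\geq2$ with $d_1=\dots=d_r=0<d_{r+1}$. Let $w'$ have entries $-1$ in position $1$, $+1$ in position $r+1$, and zero elsewhere. Then $\ip{g}{w'}\geq0$ on $C$, with equality at $\mu$ and strict inequality at $e_1$. The strict form of Lemma \ref{ap:refl} therefore applies to $w'$. As $\mu+\epsilon w'\in C$ for small $\epsilon>0$, we conclude as in the preceding case.

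(b) Since $\kappa=0$, we may work in the span of $C$, and $\partial C$ denotes the boundary in that space. Let $B=\{y:V(y)\leq t<\|y\|^2\}$. For a unit vector $u\in C$,
\[
1-\beta(\Delta u)=\Pr(\|Y\|^2\leq t)+e^{-\Delta^2/2}M_\Delta(u),\qquad M_\Delta(u)=\int_Be^{\Delta\ip{u}{y}}\gamma(y)\,dy.
\]
The first term does not depend on $u$, so $u_\Delta=\mu^*/\Delta$ minimizes $M_\Delta$ among unit vectors of $C$. Put
\[
c(u)=\max\{\ip{u}{g}:g\in\partial C,\ \|g\|=1\}.
\]
This is positive by (\ref{gram}), and $c(u)^2=1-\mathrm{dist}(u,\partial C)^2$.

If $y\in B$, then $y\notin C$, so $P(y)\in\partial C$ and $\ip{u}{y}\leq\ip{u}{P(y)}\leq\sqrt t\,c(u)$. Thus
\begin{equation}
M_\Delta(u)\leq e^{\Delta\sqrt t\,c(u)}. \label{up}
\end{equation}
Suppose now that $u_\Delta\to u_\infty$ along a sequence $\Delta\to\infty$. Let $g$ attain $c(u_\infty)$, and let $q\in C^\circ$ be a unit vector orthogonal to $g$. The points $xg+zq$ with $x,z>0$ and $x^2<t<x^2+z^2$ are interior to $B$, and they approach $\sqrt t\,g$. Integrating over a small ball about such a point gives
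\[
\liminf\Delta^{-1}\log M_\Delta(u_\Delta)\geq\sqrt t\,c(u_\infty).
\]
Comparison with (\ref{up}) shows that $u_\infty$ minimizes $c$. It therefore maximizes $\mathrm{dist}(u,\partial C)=\min_jd_j(u)/\sqrt{2J}$.

Let $g^0\in C$ have all spacings equal to one. A unit vector of $C$ with smallest spacing $\delta$ has the form $\delta g^0+g'$ with $g'\in C$. By (\ref{gram}), $1\geq\delta^2\|g^0\|^2+\|g'\|^2$. Hence $\delta$ is largest exactly when $g'=0$, and $u_\infty=g^0/\|g^0\|$.\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{th:min}\label{ap:min}}

(a) Take $w=e_j-e_1$, so that $\sigma e_j=e_1$ and $e_1+e_j\in C\cap w^\perp$. The hypothesis implies $|\xi_i-\xi_j|\leq\xi_i-\xi_1$ for all $i\geq2$. By (\ref{gram}), $\ip{e_i}{w}\geq0$ for these $i$.

Let $g=\sum_ix_ie_i$ with all $x_i\geq0$ and $\ip{g}{w}\leq0$. Then $\sigma g=g+c(e_j-e_1)$, where $c=-2\ip{g}{w}/\|w\|^2$. Since $-2\ip{e_1}{w}=\|w\|^2$, we have $0\leq c\leq x_1$, so $\sigma g\in C$. Lemma \ref{ap:refl} gives $\beta(\Delta e_j)\geq\beta(\Delta e_1)$.

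Under either additional condition there is $i\notin\{1,j\}$ with $\ip{e_i}{w}>0$, namely $i=J-1$ or $i=2$. Then $\sigma e_i$ has a negative coefficient on $e_1$. Thus $\sigma C\neq C$, and the inequality is strict. The reversed statement follows by reversing $\pi$ and applying $(g_j)\mapsto(-g_{J+1-j})$.

(b) By Corollary \ref{cor}, only the $\Delta e_j$ can be least favourable. The condition of (a) always holds for $j=2$. This excludes the indices $2$ and $J-2$, unless they are end indices, and settles $J\leq5$.

For equal weights $\xi_j=\log(j/(J-j))$, and the condition for $j=3$ reads
\[
3(J-2)^2\leq4(J-1)(J-3),
\]
which holds for $J\geq4$. The indices $3$ and $J-3$ are then excluded as well, unless they are end indices. For $J\leq7$ only $1$ and $J-1$ remain, and they have the same power by symmetry.

(c) Write $Y=Xe_j+Z$, where $X\sim\mathcal N(\Delta,1)$ and $Z$ is an independent standard normal vector on the orthogonal complement of $e_j$ in the span of $C$. By (\ref{var}), $V(xe_j+z)\geq x_+^2$ for $z\perp e_j$.

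If $z\in C^\circ$, equality holds for all $x$. For $x\geq0$ this is Moreau's theorem, and for $x<0$ it follows from $-e_j\in C^\circ$. The conditional probability of acceptance given $Z=z$ is then $\Phi(\sqrt t-\Delta)$.

If $z\notin C^\circ$, then $P(\sqrt t\,e_j+z)\neq\sqrt t\,e_j$, so $V(\sqrt t\,e_j+z)>t$. By continuity, acceptance requires $X\leq\sqrt t-\epsilon$ for some $\epsilon=\epsilon(z)>0$. The conditional probability of acceptance is then $o(\Phi(\sqrt t-\Delta))$.

By bounded convergence, the limit in (c) is $\Pr(Z\in C^\circ)$. This is the probability that all partial sums of the coordinates of $Z$ are nonnegative. The first $j$ and the last $J-j$ coordinates form two independent exchangeable blocks, each with sum zero. Almost surely, exactly one cyclic shift of each block has nonnegative partial sums, namely the shift starting after the minimum of its partial sums (Spitzer, 1956). The probability is therefore $1/(j(J-j))$. It is largest exactly for $j=1$ and $j=J-1$, which together with Corollary \ref{cor} proves the last assertion.\ \rule{0.5em}{0.5em}

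\end{document}
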